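# The Price of a Variable: Case Splitting for Partial Elimination in Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $k$ steps on a system with $m$ rows and $n$ quantified variables, FMplex holds a disjunction of systems with $n-k$ quantified variables each. We ask how small such a disjunction can be if its cases may use arbitrary new variables and arbitrary linear constraints. For $1\le k\le n<m$ and right-hand sides that are free variables, we show that the worst-case number of rows lies between $(c_0m/n)^{k+1}$ and $n^2(\mathrm e\,m/n)^{k+1}$, where $c_0>0$ is an absolute constant. For fixed $n$, every level of the FMplex tree therefore has worst-case optimal size up to a constant factor. For growing $n$, a different split can be superpolynomially smaller. We also construct a polyhedron that has a polynomial-size split with $j$ variables per case, while every single system with $j$ variables needs $2^{j/2}$ rows.

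## 1. Introduction

Eliminating existential quantifiers from a conjunction of linear constraints is a basic operation in *linear real arithmetic*. The *Fourier-Motzkin* (FM) method removes one variable at a time and always maintains a single system. The *FMplex* method of Promies, Nalbach, Ábrahám and Kobialka [PNÁK25] distinguishes cases instead, according to which bound on a variable is tight.

Once all variables are gone, case splitting offers no advantage in size. Every facet of a full-dimensional projection must occur as a row of some case, so the irredundant FM result is never larger. Indeed, the FMplex result can be turned into a conjunction at practically no cost [PÁ24].

The intermediate levels of the FMplex tree are less constrained. Their remaining variables are still quantified, and different branches may keep different variables. In principle, a case could even replace these variables by new ones. This raises the following question:

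*How many rows does it take to reduce the number of quantified variables from $n$ to $n-k$, and does case splitting help?*

For an input with $m$ rows, both FMplex and FM with redundancy removal need at most $m^{k+1}$ rows. The lower bound method of [CDF20] counts facets and yields at best $m^{(n+1)/(n-k+1)}$. For $k=n/2$, this leaves a gap between $m^2$ and $m^{n/2+1}$. Our contributions are:

- A split with at most $m^2(\mathrm e\,m/n)^{k-1}$ rows for every system. For $m=O(n)$, it removes $\log n$ variables at polynomial size, where FMplex can need $n^{\Omega(\log n)}$ cases.
- A lower bound of $(c_0m/n)^{k+1}$ rows for suitable systems with free right-hand sides. It holds for every disjunction of linear systems, however it is obtained. Thus, up to a polynomial factor overall, each variable costs a factor $\Theta(m/n)$ in the worst case.
- A polyhedron for which case splitting saves exponentially many rows in the number of remaining variables, compared with every single system that has equally many variables.

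Section 2 fixes the notation. Sections 3 and 4 prove the upper and the lower bound, and Section 5 proves the separation. We discuss related work in Section 6 and conclude in Section 7.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. In Sections 3 and 4, we fix integers $1\le k\le n<m$.

**Matrices.** For $A\in\mathbb R^{m\times n}$ and $R\subseteq[m]$, the sub-matrix with the rows in $R$ is $A[R]$. We identify $\mathbb R^R$ with the vectors in $\mathbb R^m$ that vanish outside $R$. The *rank* of a list of linear forms is the dimension of its span.

**Systems.** For $A\in\mathbb Q^{m\times n}$, let
$$P_A=\{y\in\mathbb R^m\mid \exists x.\ Ax\le y\}.$$
Every formula $\exists x.\ Ax\le By'+b$ arises from this one by substitution, so upper bounds for $P_A$ carry over to it.

**Definition 2.1 (Split).** A *$j$-split* of a polyhedron $P$ is a formula
$$\exists z.\,S_1(y,z)\ \lor\ \dots\ \lor\ \exists z.\,S_C(y,z),\qquad z\in\mathbb R^j,$$
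that defines $P$. Each *case* $S_i$ is a conjunction of weak or strict linear inequalities with real coefficients, called its *rows*. The *size* of the split is the sum of the numbers of rows of its cases.

Let $S(m,n,k)$ be the maximum, over all $A\in\mathbb Q^{m\times n}$, of the minimum size of an $(n-k)$-split of $P_A$.

**FMplex.** A node of the FMplex tree selects a variable and either its lower or its upper bounds. For each selected bound, it has one child in which that bound is substituted for the variable. If one side has no bounds, the rows containing the variable are simply dropped. The input rows made tight along a path form the *non-basis* of the node. Level $k$ of the tree is an $(n-k)$-split of size at most $m^{k+1}$.

We use two classical results [Sch86].

**Theorem 2.2 (Farkas' Lemma).** Let $G$ be a finite list of linear forms. A linear form is non-negative on $\{w\mid g(w)\ge0\text{ for all }g\in G\}$ if and only if it is a conical combination of $G$.

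**Theorem 2.3 (Fundamental Theorem of Linear Programming).** A satisfiable system $Ax\le b$ has a solution at which $\operatorname{rank}(A)$ linearly independent rows are tight.

For lower bounds, it suffices to consider homogeneous rows.

**Lemma 2.4.** A $j$-split of a polyhedral cone $P$ can be turned into one whose rows have the form $g(y,z)\ge0$ with $g$ linear, without adding rows or cases.

*Proof.* Drop the unsatisfiable cases and make all rows weak. This replaces each remaining case by its closure, which still projects into $P$. Then set all constant terms to zero, which replaces the projection of each case by its recession cone. These cones lie in $P$. They also cover $P$, because for $y\in P$ some projection contains $ty$ for arbitrarily large $t$. ∎

## 3. Case Splitting as Variable Reduction Procedure

FMplex guesses $k$ tight rows in order to remove $k$ variables. If $A$ has rank $n$, however, Theorem 2.3 provides a solution with $n$ independent tight rows, and *any* $k$ of them would do. We therefore only need a family of $k$-sets such that every $n$-set contains one of them. Such families are known as Turán systems [Sid95], and a simple one suffices.

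**Definition 3.1 (Short Set).** Let $w=\lfloor (k-1)m/n\rfloor$. A $k$-set $N\subseteq[m]$ is *short* if $N\subseteq\{i,i+1,\dots,i+w\}$ for some $i\in N$, where indices are taken modulo $m$.

**Theorem 3.2.** For every $A\in\mathbb Q^{m\times n}$, the cone $P_A$ has an $(n-k)$-split with at most $m(\mathrm e\,m/n)^{k-1}$ cases of at most $m$ rows each.

*Proof.* Assume first that $A$ has rank $n$. For each short $N$ such that $A[N]$ has rank $k$, solve $A[N]x=y[N]$ for $k$ of the variables and substitute the result into the other rows. This gives a case with $n-k$ variables that implies $y\in P_A$. The number of cases is at most $m\binom{w}{k-1}\le m(\mathrm e\,m/n)^{k-1}$.

Conversely, let $y\in P_A$, and let $i_1<\dots<i_n$ be the tight rows from Theorem 2.3. The $n$ cyclic distances from $i_t$ to $i_{t+k-1}$, with subscripts modulo $n$, sum to $(k-1)m$. One of them is thus at most $w$. The corresponding set $\{i_t,\dots,i_{t+k-1}\}$ is short and independent, and its case covers $y$.

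If $A$ has rank $r<n$, keeping only $r$ independent columns removes $n-r$ variables for free. If $k'=k-(n-r)$ is positive, we apply the first part with $r$ and $k'$. The bound follows from $(n/r)^{k'-1}\le(n/r)^r\le \mathrm e^{n-r}\le(\mathrm e\,m/n)^{n-r}$. ∎

The cases arise from the same substitutions as in FMplex. Nevertheless, no choice of variables and sides lets FMplex match this bound.

**Example 3.3.** Let $a_{i,l}=(-1)^i\,i^{\,l-1}$, and consider a node at depth $t$ with non-basis $N$ and eliminated columns $J$. The coefficient of $x_l$ in the row stemming from $i\notin N$ is a positive multiple of the minor of $A$ on $(N,i)\times(J,l)$ divided by the minor on $N\times J$.

All minors of the Vandermonde matrix $(i^{\,l-1})$ are positive. Hence, up to a factor independent of $i$, this coefficient has the sign $(-1)^{i+|\{i'\in N\mid i'>i\}|}$. The signs alternate along the remaining rows, so the node has at least $\lfloor(m-t)/2\rfloor$ children.

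For $m=2n+2$ and $k=\lceil\log_2n\rceil$, level $k$ therefore contains at least $(n/2)^k=n^{\Omega(\log n)}$ systems. The split of Theorem 3.2 has polynomial size.

## 4. Limits of Case Splitting

We now show that, in the worst case, arbitrary new variables and rows cannot do much better.

**Theorem 4.1.** Let $q=\lfloor m/(n+1)\rfloor$. There is a matrix $A\in\mathbb Q^{m\times n}$, independent of $k$, such that the size $M$ of every $(n-k)$-split of $P_A$ satisfies

1. $M\ge(q/k)^{k+1}$,
2. $M\ge\frac23\left(\frac43\right)^{k/3}$ if $q\ge2$, and
3. $M\ge(cq)^{k+1}$, where $c=196^{-4}/8$.

The idea is to delete input constraints at random and to simplify the split accordingly. Each row of the split has a *footprint*, the set of constraints whose deletion would remove it. A row whose footprint stays large is unlikely to survive. On the other hand, every case must contain a row with a large footprint. So there must have been many rows at the start.

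### 4.1. The Hard Systems

Partition $[m]$ into $n+1$ *clusters* with at least $q$ indices each. In the matrix $A^0$, let the rows of the $l$-th cluster be the $l$-th unit vector for $l\le n$, and let the rows of the last cluster be $(-1,\dots,-1)$. This matrix is not yet hard.

**Example 4.2.** Let $n$ be odd and $m=q(n+1)$. We have $y\in P_{A^0}$ if and only if the minima of $y$ over the clusters have a non-negative sum. Group the clusters into pairs. For each pair, introduce a variable that is bounded above by all $q^2$ sums $y_i+y_{i'}$ with one index from each cluster. Requiring these variables to sum to zero lets us substitute one of them. We obtain a single system with $(n-1)/2$ variables and only $(n+1)q^2/2$ rows.

We destroy this structure by a small perturbation.

**Definition 4.3 (Generic Matrix).** A matrix $A\in\mathbb R^{m\times n}$ is *generic* if the following holds for all $1\le s\le h\le n$ and all $Z\in\mathbb R^{n\times h}$ of rank $h$. Whenever $FAZ=0$ for a matrix $F$ with $D$ linearly independent rows, each with at most $s$ non-zero entries, then
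$$D\,(h-s+1)\le h\,(n-h).$$

**Lemma 4.4.** Every non-empty open subset of $\mathbb R^{m\times n}$ contains a rational generic matrix.

*Proof.* Fix $s,h,D$ that violate the inequality. We may normalize $Z$ to contain an identity sub-matrix, and each row of $F$ to contain an entry $1$. The pairs $(F,Z)$ then form a semialgebraic set of dimension at most $D(s-1)+h(n-h)$. For each pair, $FAZ=0$ imposes $Dh$ independent linear conditions on $A$. The violating matrices $A$ therefore form a semialgebraic set of dimension at most
$$mn-Dh+D(s-1)+h(n-h)<mn.$$
A finite union of such sets is nowhere dense. ∎

Any selection of one row of $A^0$ from each cluster positively spans $\mathbb R^n$, and this property is stable under small perturbations. For the rest of the section, we fix a rational generic matrix $A$ that has it.

### 4.2. Deleting Constraints

Let $Y$ be a complement of the column space of $A$ in $\mathbb R^m$. Let $p_i\in Y$ be the projection of the $i$-th unit vector along the column space. For $R\subseteq[m]$, put
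$$P_R=\operatorname{cone}\{p_i\mid i\in R\}+\operatorname{span}\{p_i\mid i\notin R\}.$$
This is the set of all $y\in Y$ for which $A[R]x\le y[R]$ is satisfiable. Let $\pi\colon Y\times\mathbb R^{n-k}\to Y$ be the projection. Its domain has dimension $m-k$.

**Definition 4.5 (State, Footprint).** A *state* on $R$ is a finite list of cases. Each case is a finite list $G$ of linear forms on $Y\times\mathbb R^{n-k}$, its rows, and it determines
$$Q=\{w\mid g(w)\ge0\text{ for all }g\in G\},\qquad E=\{i\in[m]\mid p_i\notin\pi(Q)\}.$$
For every $i\notin E$, the case carries a *lift* $\ell_i\in Q$ with $\pi(\ell_i)=p_i$. We require that

- the union of the cones $\pi(Q)$ is $P_R$, and
- in every case, $E\subseteq R$ and $g(\ell_i)=0$ for all $g\in G$ and $i\notin R$.

The *footprint* of a row $g$ is $X(g)=E\cup\{i\notin E\mid g(\ell_i)>0\}$. It is a subset of $R$.

An $(n-k)$-split of $P_A$ of size $M$ yields a state on $[m]$ with at most $M$ rows: apply Lemma 2.4, restrict $y$ to $Y$, and choose any lifts.

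To *delete* an index $i\in R$, we remove all cases with $i\in E$. From the other cases, we remove the rows with $g(\ell_i)>0$. All existing lifts are kept, and indices that leave $E$ receive new lifts.

**Lemma 4.6.** Deleting $i$ yields a state on $R\setminus\{i\}$. A row $g$ survives if and only if $i\notin X(g)$. Neither the sets $E$ nor the footprints gain elements.

*Proof.* In a surviving case, the new cone is $Q'=Q+\mathbb R\ell_i$. Indeed, the remaining rows vanish on $\ell_i$, and every $w\in Q'$ satisfies $w+t\ell_i\in Q$ for large $t$. Hence $\pi(Q')\subseteq P_R+\mathbb Rp_i=P_{R\setminus\{i\}}$.

Conversely, let $y\in P_{R\setminus\{i\}}$. Then $y+tp_i\in P_R$ for all large $t$, so one cone $\pi(Q)$ contains these points for arbitrarily large $t$. Being closed, it contains $p_i$. Its case therefore survives, and $y\in\pi(Q')$.

The other claims hold because $Q\subseteq Q'$ and the old lifts are kept. ∎

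Footprints may shrink in a way that depends on earlier deletions. The next lemma shows that this does no harm.

**Lemma 4.7.** Consider a finite random process that deletes at most one index per step. Suppose that, given the past, step $t$ deletes each present index $i$ with a probability $\theta_{t,i}<1$ that is fixed in advance. Suppose also that $\prod_t(1-\theta_{t,i})=p$ for all $i\in R$. Then a given row survives and ends with a footprint of size at least $\kappa$ with probability at most $p^\kappa$.

*Proof.* Let $X_t$ be the footprint before step $t$. The row survives this step with conditional probability
$$1-\sum_{i\in X_t}\theta_{t,i}\ \le\ \prod_{i\in X_t}(1-\theta_{t,i}).$$
Let $\Phi_t=\prod_{u\le t}\prod_{i\in X_u}(1-\theta_{u,i})^{-1}$ if the row is alive after step $t$, and $\Phi_t=0$ otherwise. By induction, $\mathbb E[\Phi_t]\le1$. The final footprint is contained in every $X_u$, so the final value of $\Phi$ is at least $p^{-\kappa}$ on the event in question. Markov's inequality gives the claim. ∎

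Suppose that every cluster has $b$ indices in $R$, and let $1\le a\le b$. *Thinning from $b$ to $a$* treats the clusters in turn and deletes uniformly random indices from each until $a$ remain. Lemma 4.7 applies to it with $p=a/b$.

### 4.3. Large Footprints

For a real number $\lambda\ge1$, call a row *$\lambda$-light* if $|X(g)|\le k+1-k/\lambda$. A case with a light row has $|E|\le k$.

Within a case, the *trace* of a linear form $g$ is the vector $f(g)\in\mathbb R^m$ with entries $g(\ell_i)$ for $i\notin E$ and $0$ for $i\in E$. The traces of the rows lie in $\mathbb R^R$.

**Lemma 4.8.** Let $R$ meet every cluster. In every case of a state on $R$:

1. The rows have rank at least $|R|-n$.
2. If $|E|\le k$, the kernel of $f$ has dimension at most $n$.
3. The $\lambda$-light rows have rank at most $(\lambda+1)n$.
4. If $|R|>\lambda n$, some row is not $\lambda$-light.

*Proof.* Put $d=|E|$.

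(1) Let $K=\{u\in\mathbb R^R\mid u^TA=0\}$. The rows of $A[R]$ positively span $\mathbb R^n$. Hence $K$ has dimension $|R|-n$ and contains a vector that is positive on all of $R$, so it is spanned by its non-negative elements.

For $u\in K$, the form $\hat u(y,z)=u^Ty$ takes the value $u_i$ whenever $y=p_i$. If $u\ge0$, it is thus non-negative on $Q$, and by Farkas' Lemma it lies in the span of $G$. So $u\mapsto\hat u$ embeds $K$ into this span.

(2) The $p_i$ with $i\notin E$ span a space of dimension at least $m-n-d$, and so do their lifts. The kernel therefore has dimension at most $(m-k)-(m-n-d)\le n$.

(3) and (4). Define two subspaces of $\mathbb R^R$:
$$W=\mathbb R^E+\operatorname{span}\{f(g)\mid g\in G\},\qquad W_0=\mathbb R^E+\operatorname{span}\{f(g)\mid g\text{ is }\lambda\text{-light}\}.$$
Let $h=|R|-\dim W$. The trace of $\hat u$ agrees with $u$ outside $E$, so $K\subseteq W$. The orthogonal complement of $W$ in $\mathbb R^R$ is therefore the column space of $A[R]Z$ for some $Z\in\mathbb R^{n\times h}$ of rank $h$.

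Since $A[R]$ has rank $n$, the $p_i$ with $i\notin R$ are linearly independent. All rows vanish on their lifts, so $G$ has rank at most $(m-k)-(m-|R|)=|R|-k$. This gives $h\ge k-d$.

By (1), the case has a row. If no row is light, both claims are immediate. Otherwise, let $\kappa=\lfloor k+1-k/\lambda\rfloor$. Then $d\le\kappa\le k$ and $k+1-\kappa\ge k/\lambda$. We claim that
$$\dim W_0\le\lambda\,(n-h).\tag{$*$}$$

Suppose that $d=\kappa$. Then the light rows have trace zero, and $\dim W_0=d$. If $h=0$, we use $d\le k\le n$. If $h\ge1$, genericity with $s=1$ gives $d\le n-h$.

Suppose that $d<\kappa$, and put $s=\kappa-d\le h$. The space $W_0$ has a basis of vectors with at most $s$ non-zero entries each. Genericity gives
$$\dim W_0\le(n-h)\,\frac{h}{h-s+1}\le(n-h)\,\frac{k-d}{k+1-\kappa}\le\lambda\,(n-h).$$
The middle step uses $h\ge k-d$ and the fact that $h/(h-s+1)$ is non-increasing in $h$. This proves $(*)$.

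Now (3) follows from $(*)$ and (2). If all rows are light, then $W_0=W$, so $|R|-h\le\lambda(n-h)$. This implies $|R|\le\lambda n$ and proves (4). ∎

*Proof of Theorem 4.1 (1) and (2).* Turn the split into a state and delete indices until every cluster has exactly $q$. By Lemma 4.8 (1), we have $M\ge1$.

For (1), we may thus assume $q\ge k$. Thin from $q$ to $k$. By Lemma 4.8 (4) with $\lambda=k$, some row ends with a footprint of size at least $k+1$. Lemma 4.7 gives $1\le M(k/q)^{k+1}$.

For (2), first reduce every cluster to two indices. Then perform one step per cluster, which deletes each of its indices with probability $1/4$ and neither with probability $1/2$. Lemma 4.7 applies with $p=3/4$. With probability at least $1/2$, we end with $|R|\ge\frac32(n+1)$. In that event, Lemma 4.8 (4) with $\lambda=3/2$ yields a footprint larger than $1+k/3$. Hence $1/2\le M(3/4)^{1+k/3}$. ∎

### 4.4. Thinning in Stages

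Part (1) loses a factor $k$ per variable because the thinning stops at $k$ indices per cluster. Thinning further would weaken the guaranteed footprint size. We avoid both losses by thinning in stages and setting the light rows aside after each stage. Their rank is too small to account for a whole case.

**Definition 4.9 (Marked State).** For $b\ge196$, a *marked state of order $b$* is a state with $b$ indices per cluster in which some rows are marked. Marked rows may occur only in cases with $|E|\le k$, and in each case they must have rank at most $2n\sqrt b$. The *weight* of the state is its number of unmarked rows.

By Lemma 4.8 (1), the rows of a case have rank greater than $(b-1)n>2n\sqrt b$. Every case thus has an unmarked row. In particular, the weight is at least the number of cases, which is at least $1$.

**Lemma 4.10.** Let $a,b$ be integers with $196\le a\le b^{1/4}$. If there is a marked state of order $b$ and weight $\mu\le b^{k+1}$, then there is one of order $a$ and weight at most
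$$\frac{\mu}{1-1/b}\left(\frac ab\right)^{k+1-k/\sqrt a}.$$

*Proof.* Thin from $b$ to $a$, and let $R'$ be the set of remaining indices.

Consider a case with marked rows, and let $V$ be the span of their traces *before* thinning. Choose $B\subseteq R$ with $|B|=\dim V\le2n\sqrt b$ such that restriction to the coordinates in $B$ is injective on $V$. The old trace of a surviving row vanishes outside $R'$. By Lemma 4.8 (2), the surviving marked rows therefore have rank at most $n+|B\cap R'|$.

Any $r$ given indices all lie in $R'$ with probability at most $(a/b)^r$. Hence
$$\Pr\big[\,|B\cap R'|\ge12n\,\big]\le\left(\frac{\mathrm e\,|B|\,a}{12\,n\,b}\right)^{12n}\le\left(\frac a{\sqrt b}\right)^{12n}\le b^{-3n}.$$
There are at most $\mu\le b^{2n}$ cases. So with probability at least $1-1/b$, the surviving marked rows have rank at most $13n$ in all cases.

Now mark, in addition, all $\sqrt a$-light rows. On the above event, Lemma 4.8 (3) bounds the rank of the marked rows of each case by $(\sqrt a+14)n\le2n\sqrt a$. We thus have a marked state of order $a$.

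Each unmarked row was unmarked before and has a footprint larger than $k+1-k/\sqrt a$. By Lemma 4.7, the expected number of such rows is at most $\mu(a/b)^{k+1-k/\sqrt a}$. Conditioning on the event increases this bound by a factor of at most $1/(1-1/b)$. ∎

*Proof of Theorem 4.1 (3).* Since $M\ge1$, we may assume $q\ge196$. Put $b_0=q$ and $b_{t+1}=\lfloor b_t^{1/4}\rfloor$. Let $T$ be the last index with $b_T\ge196$, so that $b_T<196^4$. For $t<T$, define
$$\gamma_0=c,\qquad\gamma_{t+1}=\gamma_t\exp\!\left(\frac{5\ln b_{t+1}}{\sqrt{b_{t+1}}}\right).$$
As $b_{T-i}\ge196^{4^i}$, the exponents sum to less than $2$. Hence $\gamma_t<8c=196^{-4}$ for all $t\le T$.

Suppose that $M<(cq)^{k+1}$. We show that for each $t\le T$ there is a marked state of order $b_t$ and weight at most $(\gamma_tb_t)^{k+1}$. For $t=0$, take the state with $q$ indices per cluster obtained from the split, and mark nothing.

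For the induction step, we use $b_t<(b_{t+1}+1)^4\le b_{t+1}^5$. Lemma 4.10 gives a marked state of order $b_{t+1}$ and weight at most
$$\mathrm e^{2/b_t}\,(\gamma_tb_{t+1})^{k+1}\,b_{t+1}^{\,4k/\sqrt{b_{t+1}}}\ \le\ (\gamma_{t+1}b_{t+1})^{k+1}.$$
For $t=T$, the weight is less than $1$, which is impossible. ∎

Together with Theorem 3.2, this answers the first part of our question.

**Corollary 4.11.** With $c_0=c/4$, we have for all $1\le k\le n<m$
$$(c_0m/n)^{k+1}\ \le\ S(m,n,k)\ \le\ n^2(\mathrm e\,m/n)^{k+1}.$$
For fixed $n$, this is $\Theta(m^{k+1})$, which level $k$ of FMplex attains. For $m\ge2n+2$, the value $S(m,n,k)$ is polynomial in $m$ if and only if $k=O(\log m/\log(m/n))$.

*Proof.* The bounds follow from Theorems 3.2 and 4.1 (3), since $q\ge m/(4n)$. For the "only if" in the last claim, use part (3) of Theorem 4.1 if $m/n\ge c_0^{-2}$, and part (2) otherwise. ∎

## 5. Necessity of Case Splitting

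We turn to the second part of the question. Consider $L$ conditions, each of which needs $j$ variables to be checked. Suppose that cheap side constraints force all but one of them to hold for an obvious reason. A split can then guess the remaining condition and spend its $j$ variables there. We show that a single system cannot share its variables in this way.

**Theorem 5.1.** For all $j,L\ge2$, there is a polyhedral cone $P$ such that

1. $P$ is defined by a rational system with $jL$ quantified variables and $O(j^2L^6)$ rows,
2. $P$ has a $j$-split of size $O(j^2L^6)$, and
3. every single system that defines $P$ with fewer than $L$ quantified variables has at least $2^{j/2}$ rows.

For $L=j+1$, this separates $O(j^8)$ from $2^{j/2}$ at the same number of variables. Choosing $L$ as a larger polynomial in $j$, we can even grant the single system many more variables.

The construction uses a disperser, obtained by the standard probabilistic argument [Sip88].

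**Lemma 5.2.** There are $K=jL$ non-empty sets $T_1,\dots,T_K\subseteq[j]$, each of size at most $w=\lceil\log_2(8L)\rceil$, such that any $j$ of them together cover more than $j/2$ elements.

*Proof.* Let each set consist of $w$ independent uniform draws from $[j]$. A fixed $H\subseteq[j]$ with $|H|\le j/2$ contains $j$ of the sets with probability at most $\binom Kj2^{-wj}\le(\mathrm e/8)^j<2^{-j}$. There are at most $2^j$ choices of $H$. ∎

A *block* consists of a real variable $t$ and a tuple $s=(s_1,\dots,s_K)$ of vectors $s_\tau\in\mathbb R^{T_\tau}\subseteq\mathbb R^j$. Put
$$\sigma(s)=\sum_\tau s_\tau,\qquad\nu(s)=\max_\tau\|s_\tau\|_1.$$
The function $\nu$ is a maximum of at most $K2^w\le16jL^2$ linear forms. The cone $P$ has $L$ blocks $(s^l,t^l)$ as its free variables and is given by
$$\|\sigma(s^l)\|_1\le K\,t^l\quad\text{for all }l,\tag{H}$$
$$\nu(s^l)+\nu(s^{l'})\le t^l+t^{l'}\quad\text{for all }l\ne l'.\tag{C}$$

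*Proof of Theorem 5.1.* (1) Each condition (H) can be written with $j$ variables as $-z\le\sigma(s^l)\le z$ and $\sum_az_a\le Kt^l$. Each condition (C) consists of $O(j^2L^4)$ rows and needs no variables.

(2) Call block $l$ *easy* if $\nu(s^l)\le t^l$. An easy block satisfies (H), two easy blocks satisfy (C), and (C) implies that at most one block is not easy. So we take one case for each $l$. It states (H) for $l$, that all other blocks are easy, and (C) for the pairs containing $l$. Each case has $j$ variables and $O(j^2L^5)$ rows.

(3) Consider a system with $J<L$ variables $z$ that defines $P$. By Lemma 2.4, we may assume that its rows are linear forms $g(y,z)$. For $l\in[L]$ and $v\in\{-1,1\}^j$, let
$$h_{l,v}=K\,t^l-\langle v,\sigma(s^l)\rangle .$$

*Each $h_{l,v}$ is a positive combination of at most $L$ rows.* Let $s^l_\tau$ be the restriction $v|_{T_\tau}$, and choose $t^l$ such that $h_{l,v}=0$. In all other blocks, let $s=0$ and let $t$ be large. At this point, $h_{l,v}$ is the only tight linear form among those that make up (H) and (C). So $P$ is full-dimensional, and $h_{l,v}$ defines a facet.

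By Farkas' Lemma, $h_{l,v}$ is a conical combination of rows in which $z$ cancels. The coefficient vectors of such combinations form a cone whose extreme rays have at most $J+1\le L$ non-zero entries. Thus $h_{l,v}$ is a sum of forms that are non-negative on $P$ and use at most $L$ rows each. As it defines a facet, one of them is a positive multiple of it. We fix such a representation for all $l$ and $v$. Let $G_l$ be the set of rows that occur with a positive coefficient in a representation for block $l$.

*For some block, the variables $z$ can be removed.* Let $V_l\subseteq\mathbb R^J$ be the span of the $z$-parts of the rows in $G_l$. Since $J<L$, some $V_l$ is contained in the sum of the others. Fix this $l$. From each $g\in G_l$, subtract a linear combination of rows in $\bigcup_{l'\ne l}G_{l'}$ to obtain a form $\tilde g$ that does not contain $z$.

Let $I\subseteq P$ consist of the points in which block $l$ is easy and all other blocks are zero. Let $y\in I$, and let $(y,z)$ satisfy the system. For $l'\ne l$, all forms $h_{l',v}$ vanish at $y$, so all rows in $G_{l'}$ vanish at $(y,z)$. Hence $\tilde g(y)=g(y,z)\ge0$ for $g\in G_l$.

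Write the restriction of $\tilde g$ to block $l$ as $\alpha_gt-\sum_\tau\langle\beta_{g,\tau},s_\tau\rangle$ with $\beta_{g,\tau}\in\mathbb R^{T_\tau}$. Non-negativity on $I$ means
$$\alpha_g\ge\sum_\tau\|\beta_{g,\tau}\|_\infty .$$

*Each row serves few sign vectors.* Fix $v$, and let $h_{l,v}=\sum_g\lambda_gg$ with $\lambda_g>0$ be its representation. Then $h_{l,v}=\sum_g\lambda_g\tilde g$ on $I$, which is full-dimensional within block $l$. Comparing coefficients gives $v|_{T_\tau}=\sum_g\lambda_g\beta_{g,\tau}$ for all $\tau$, and
$$K=\sum_g\lambda_g\alpha_g\ \ge\ \sum_\tau\sum_g\lambda_g\|\beta_{g,\tau}\|_\infty\ \ge\ \sum_\tau\big\|v|_{T_\tau}\big\|_\infty=K.$$
So $\sum_g\lambda_g\|\beta_{g,\tau}\|_\infty=1$ for every $\tau$. All entries of $v$ have absolute value $1$, which forces
$$\beta_{g,\tau}=\|\beta_{g,\tau}\|_\infty\cdot v|_{T_\tau}$$
for every row $g$ of the representation.

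For each of the $K=jL$ indices $\tau$, one of these at most $L$ rows has $\beta_{g,\tau}\ne0$. Some row $g$ therefore has $\beta_{g,\tau}\ne0$ for at least $j$ indices, and we assign $v$ to it. The vectors $\beta_{g,\tau}$ depend only on $g$, and by Lemma 5.2 they determine more than $j/2$ entries of $v$. Each row thus receives at most $2^{j/2}$ of the $2^j$ sign vectors, so there are at least $2^{j/2}$ rows. ∎

## 6. Relation to Other Methods

### 6.1. Fourier-Motzkin, FMplex and Virtual Substitution

An irredundant row after $k$ FM steps combines at most $k+1$ input rows. This observation underlies the classical acceleration rules [Imb93] and gives the bound $O(m^{k+1})$; see [Kha26] for a recent account. FMplex [PNÁK25, PÁ24] and virtual substitution [LW93] reach the same exponent by distinguishing cases.

Each step of these methods is exact for every value of the remaining variables. Theorem 3.2 gives up this property, and it is correct only because those variables are quantified too. Theorem 5.1 shows that the conversion into a conjunction from [PÁ24] has no polynomial counterpart for general $j$-splits. Note that the cases in that theorem are not obtained by FMplex substitutions.

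### 6.2. Extended Formulations

A split with one case is an extended formulation with a limited number of additional variables. The closest earlier work we know is by Conforti, Di Summa and Faenza [CDF20]. They show that a polynomial-size formulation of the convex hull of two polytopes in $\mathbb R^d$ can need $\Omega(d)$ additional variables. Their tool is that $M$ rows and $j$ variables yield at most $(M+1)^{j+1}$ facets.

Counting facets cannot prove Theorem 4.1. For $m=q(n+1)$, the easy matrix of Example 4.2 and all its small perturbations give $q^{n+1}$ facets. Nor can it prove Theorem 5.1, since the same count applies to splits.

Lower bounds for mixed-integer formulations [HWZ17] also allow case distinctions. They limit the number of integer variables, whereas we limit the number of continuous ones.

### 6.3. Origins of the Techniques

Evaluating rows on lifted generators is the construction behind Yannakakis' factorization theorem [Yan91]. In a split, a case may be unable to lift some generators, and the set $E$ in the footprint accounts for this. Dimension counts like Lemma 4.4 have been used for the extension complexity of generic polytopes [FRT12, Pad16]. Removing large footprints by random deletions follows the pattern of random restrictions for resolution proofs [BP96].

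## 7. Conclusion

We determined the worst-case cost of removing $k$ out of $n$ quantified variables by case splitting, up to a constant factor per variable and a polynomial factor overall. In fixed dimension, no change of variables improves the worst-case exponent of any FMplex level. In high dimension, the many tight rows of a basic solution permit much smaller splits. We also showed that case splitting can save exponentially many rows when some variables remain quantified.

Our results concern size only. We have not tested whether the split of Section 3 speeds up a solver, and we made no attempt to optimize $c_0$.

Two questions remain open. First, Theorem 5.1 separates splits from single systems on particular inputs, but we do not know whether single systems also achieve the worst-case bound of Theorem 3.2. Second, Theorem 4.1 covers disjunctions of conjunctions, and we do not know whether it extends to arbitrarily nested existential formulas.
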